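# Finite-sample weighted MSE of Empirical Bayes estimators: the sharp efficiency of Maximum Marginal Likelihood for designs of large stable rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** In linear regression with prior covariance $\lambda I$, the maximizer of the marginal likelihood and the minimizer of a weighted Mean Squared Error (MSE) are known to have the same large-sample limit. We bound the weighted MSE of the data-tuned estimator itself, at any sample size, for Gaussian noise of known variance. Let $r$ be the stable rank of the regressor matrix and $\kappa$ the condition number of its Gram matrix. If $r$ exceeds an absolute constant times $1+\log\kappa$, the estimator improves on least squares for every true parameter. Its improvement is at least a fraction $1-2/(3\sqrt3)-O\big(\sqrt{(1+\log\kappa)/r}\big)$ of that guaranteed by Pinsker's estimator, which knows the norm of the parameter. The constant $1-2/(3\sqrt3)\approx0.615$ is sharp, and it can be replaced by a number close to one at high signal-to-noise ratio. Stable rank 14 is not enough to ensure an improvement.

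## 1. INTRODUCTION

Regularized identification methods give the unknown impulse response a Gaussian prior, whose scale $\lambda$ is commonly tuned by maximizing the marginal likelihood (ML) [Pillonetto and De Nicolao, 2010]. The true system is not drawn from this prior, so it matters how the method performs on a fixed parameter $\bar\theta\in\mathbb R^m$.

Aravkin et al. [2012, Theorem 6] gave a first answer. Fix $m$, $\bar\theta\ne0$ and a nonsingular regressor covariance, and let the sample size $n$ grow. Then the ML estimate of $\lambda$ and the minimizer of a weighted MSE both converge to $\|\bar\theta\|^2/m$. Later work covers groups of variables [Aravkin et al., 2014], general kernels and convergence rates [Mu et al., 2018], and limit distributions [Ju et al., 2023]. Pillonetto and Chiuso [2015] described the cost of tuning through excess degrees of freedom. Ju et al. [2025] computed the limiting excess MSE of the tuned estimator, and alternative estimators are proposed in [Ju et al., 2026, Chen and Zheng, 2026]. These limit theorems keep $m$ and $\bar\theta$ fixed. For growing $m$, Dicker and Erdogdu [2016] study ML estimates of the variances under isotropic random designs.

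Finite-sample dominance over least squares is classical for other shrinkage rules [Berger, 1976, Strawderman, 1978, Tan, 2015]. Closest to our setting are Shinozaki and Chang [1993] and Kubokawa and Srivastava [2002], the latter with the same weighted loss. Their rules need no stable rank condition, but they obtain $\lambda$ from a monotone moment equation. The likelihood, in contrast, can have several maxima. Its maximizer then jumps as the data vary, and the derivative in Stein's formula misses part of the risk (see [Mikkelsen and Hansen, 2018] for this effect in general).

In this paper we bound the risk of the ML-tuned estimator, jumps included. When the stable rank is large compared with a logarithmic factor, the bound holds for every $\bar\theta$ and every $n$, and its leading constant is sharp. Its benchmark is one that no estimator can uniformly exceed. To our knowledge, no such guarantee was available for ML tuning with general non-orthogonal regressors.

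Section 2 defines the estimator and the benchmark. Section 3 contains the main result, and Section 4 relates it to the minimum MSE choice of $\lambda$. Examples are given in Section 5, followed by conclusions.

## 2. THE EMPIRICAL BAYES ESTIMATOR AND ITS WEIGHTED MSE

Let
$$y=G\bar\theta+v,\qquad v\sim N(0,\sigma^2I_n),$$
where $\sigma>0$ is known and $G\in\mathbb R^{n\times m}$ is deterministic with full column rank. The prior $N(0,\lambda I_m)$ gives the posterior mean $\hat\theta(\lambda)=\lambda G^\top(\lambda GG^\top+\sigma^2I)^{-1}y$. We study $\hat\theta(\hat\lambda)$, where $\hat\lambda$ is a global maximizer of the marginal likelihood over $\lambda\geq0$.

The weighted MSE of an estimator $\tilde\theta$ is
$$R(\tilde\theta)=\sigma^{-4}\,\mathbb E\|G^\top G(\tilde\theta-\bar\theta)\|^2 .$$
For deterministic $\lambda$, $R(\hat\theta(\lambda))$ is a multiple of the criterion in [Aravkin et al., 2012, Theorem 6]. The *gain* of $\tilde\theta$ is $R(\hat\theta^{LS})-R(\tilde\theta)$, where $\hat\theta^{LS}$ is the least squares estimator. We write $\Delta$ for the gain of $\hat\theta(\hat\lambda)$.

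Let $w_1\le\dots\le w_m$ be the eigenvalues of $\sigma^2(G^\top G)^{-1}$. Let $z$ and $\eta$ be the coordinates of $\hat\theta^{LS}$ and $\bar\theta$ in an orthonormal eigenbasis. Then
$$z_k=\eta_k+\sqrt{w_k}\,\xi_k,\qquad \xi\sim N(0,I_m),$$
and $R$ gives weight $w_k^{-2}$ to the $k$-th squared error. Set
$$r=\frac{\|G\|_F^2}{\|G\|^2}=\sum_k\frac{w_1}{w_k},\qquad \kappa=\frac{w_m}{w_1},\qquad B=\|\bar\theta\|^2,\qquad \omega=\frac{w_m-w_1}{w_1+B/m}.$$

We use the variables $t=\lambda+w_1$ and $u_k=w_k-w_1$, and the following functions of $u\ge0$:
$$a_t=\frac1{t+u},\qquad \delta_{t,s}=a_t-a_s=(s-t)a_ta_s,\qquad h_{t,s}=u\,\delta_{t,s}=sa_s-ta_t .$$
The index $k$ is suppressed in sums, so that $\sum z^2a_t$ means $\sum_kz_k^2a_t(u_k)$. Put $T(t)=\sum a_t$ and $A(t)=\sum a_t^2$. For $t\ge w_1$,
$$tT(t)\ge r,\qquad tA(t)\le T(t),\qquad w_ka_t(u_k)\le1,\qquad \kappa^{-1}\le ta_t(u_k)\le1. \tag{1}$$

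The coordinates of $\hat\theta(\lambda)$ are $(1-w_ka_t(u_k))z_k$, and $\hat t=\hat\lambda+w_1$ minimizes
$$L(t)=\sum(z^2a_t-\log a_t),\qquad t\ge w_1 .$$
The minimizer is almost surely unique. Indeed, $\min L$ is concave in $z_1^2$, and each minimizer $t$ supplies the supergradient $1/t$. The KKT condition is
$$\sum z^2a_{\hat t}^2\le T(\hat t),\quad\text{with equality if }\hat t>w_1. \tag{2}$$
Together with (1), it gives
$$\frac{\|z\|^2}{\kappa^2m}\le\hat t\le\max\Big\{w_1,\frac{\kappa\|z\|^2}{m}\Big\}. \tag{3}$$

Our benchmark is
$$\Gamma(B)=\min\Big\{\sum_k\frac1{w_k+p_k}:\ p_k\ge0,\ \sum_kp_k=B\Big\}.$$
From $p_k\le B$ and from the Cauchy–Schwarz inequality, respectively,
$$\Gamma(B)\ge\frac r{w_1+B},\qquad \Gamma(B)\ge\frac m{w_m+B/m}. \tag{4}$$
The meaning of $\Gamma$ is classical [Pinsker, 1980].

**Proposition 1.** For each $B\geq0$, some linear estimator has gain at least $\Gamma(B)$ whenever $\|\bar\theta\|^2\le B$. For $c>1$, no estimator has gain at least $c\,\Gamma(\|\bar\theta\|^2)$ for all $\bar\theta$.

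**Proof.** The minimum is attained at $p_k=(\mu-w_k)_+$ for some $\mu>0$. The estimator $p_kz_k/(p_k+w_k)$ has gain
$$\Gamma(B)+\sum\frac{p-\eta^2}{(w+p)^2}\ge\Gamma(B)+\frac{B-\|\eta\|^2}{\mu^2}.$$
It is the Bayes rule for the prior $N(0,\operatorname{diag}p)$, so no estimator has average gain above $\Gamma(B)$ under that prior. Since $\Gamma$ is convex, the prior mean of $\Gamma(\|\eta\|^2)$ is at least $\Gamma(B)$. ∎

**Remark 2.** Random regressors independent of $v$ are covered by conditioning. If $G$ is rank deficient, for instance if $m>n$, replace $m$ by the rank and $\bar\theta$ by its projection on the row space. For a prior covariance $\lambda Q$ with fixed $Q\succ0$, replace $(G,\bar\theta)$ by $(GQ^{1/2},Q^{-1/2}\bar\theta)$ throughout, including in the loss.

## 3. FINITE-SAMPLE MSE PROPERTIES OF MARGINAL LIKELIHOOD MAXIMIZATION

We first isolate the cost of tuning. Let $\nu_k=z_k\xi_k/\sqrt{w_k}-1$.

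**Proposition 3.** With $J=-\mathbb E\sum a_{\hat t}\,\nu$,
$$\Delta=\mathbb E\Big[2T(\hat t)-\sum z^2a_{\hat t}^2\Big]-2J\ \ge\ \mathbb ET(\hat t)-2J. \tag{5}$$

**Proof.** Expand the loss $\sum w^{-2}(\sqrt w\,\xi-wa_{\hat t}z)^2$ and apply (2). ∎

**Theorem 4.** Let
$$c_*=1-\frac2{3\sqrt3},\qquad \Lambda=1+\log\min\Big\{\kappa,\ 1+\frac{\|G\|^2\|\bar\theta\|^2}{\sigma^2}\Big\}.$$
There is an absolute constant $C_0$ such that, for all $G$, $\sigma$ and $\bar\theta$ with $\varepsilon:=C_0\sqrt{\Lambda/r}\le1/2$,
$$\Delta\ \ge\ \big(\max\{c_*,\,1-2\omega\}-\varepsilon\big)\,\Gamma(\|\bar\theta\|^2). \tag{6}$$
In particular, if $r\ge4C_0^2(1+\log\kappa)$, then $\hat\theta(\hat\lambda)$ has strictly smaller weighted MSE than least squares for every $\bar\theta$.

The difficulty is that $\nu_k$ has variance $2+\eta_k^2/w_k$, which can be arbitrarily large. Steps 1 and 2 of the proof use the global optimality of $\hat t$ to replace $a_{\hat t}$ in $J$ by a weight that is small on precisely measured coordinates. Step 3 bounds the resulting term, and Step 4 bounds $\mathbb ET(\hat t)$ from below. Stein's identity is applied to exponential weights as in [Leung and Barron, 2006], and Step 4 uses the ordering idea of Kneip [1994].

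**Proof.** The letter $C$ denotes absolute constants that may change from line to line. Write
$$g(t)=L(t)-L(\hat t)\ge0,\qquad I[\varphi]=\sum_k\int_{u_k}^\infty\varphi(u)\,du .$$
For $t<s$, the function $a_s$ decreases in $u$ and $\int_u^\infty a_t^2=a_t(u)$. Hence
$$I[\delta_{t,s}a_t]\le\sum\delta_{t,s}=T(t)-T(s). \tag{7}$$

*Step 1: a deterministic inequality.* For $s>\tau\geq w_1$, let $V(\tau,s)=I[u\,\delta_{\tau,s}^2]$. This is continuous, strictly increasing and unbounded in $s$. The function $u\delta_{\tau,2\tau}^2$ is at most $\tau^2a_\tau^3$. For $u\ge\tau$ it is at least $\tau^2a_{2\tau}^3/3$. Integrating the first bound from $u_k$ and the second from $u_k+\tau$ gives
$$\tau^2A(\tau)/54\le V(\tau,2\tau)\le\tau^2A(\tau)/2. \tag{8}$$
For $\ell=0,1,\dots$, define $s_\ell=s_\ell(\tau)\ge2\tau$ by $V(\tau,s_\ell)=2^\ell V(\tau,2\tau)$. Set
$$b_t=\sum_{\ell\ge0}2^{-\ell}\int_t^\infty h_{\tau,2s_\ell(\tau)}\,\frac{d\tau}{\tau^2}.$$
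Since $0\le h_{\tau,s}\le1$, this deterministic function is bounded and continuous in $t\ge w_1$. We claim that for every $z$ and all $w_1\le t<t'$, with $\delta=\delta_{t,t'}$,
$$\sum z^2\delta^2\le1215\sum z^2\delta\,(b_t-b_{t'})+C\,\frac{g(t)+g(t')}t. \tag{9}$$

At distinct nodes $t,t',s\geq w_1$, the second divided difference of $\tau\mapsto a_\tau(u)$ is $a_ta_{t'}a_s$. That of $\tau\mapsto\log(\tau+u_k)$ is $-\int_{u_k}^\infty a_ta_{t'}a_s\,du$. Computing the divided difference of $L$ in two ways, we obtain
$$\sum z^2\delta a_s-I[\delta a_s]=\frac{g(t)}{s-t}+\frac{g(t')}{t'-s}+\frac{(t'-t)\,g(s)}{(s-t)(s-t')}. \tag{10}$$
The last term is nonpositive for $t<s<t'$ and nonnegative for $s>t'$.

Put $\rho=\min\{1,(t'-t)/t\}$. For $s=t+\rho t/2$ we have $\delta\le\rho a_t\le\frac32\rho a_s$ and $a_s\le a_t$. Both $s-t$ and $t'-s$ are at least $\rho t/2$. So (10) and (7) give
$$\sum z^2\delta^2\le\tfrac32\rho\,\big(T(t)-T(t')\big)+3\,\frac{g(t)+g(t')}t. \tag{11}$$

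Next let $\tau$ belong to $\mathcal T=[t+\rho t/4,\ (t+t')/2]$. Take the least $\ell$ with $s_\ell(\tau)\ge t'$, and put $s=2s_\ell$. Apply (10) at $s$ and at $\tau$, and recall that $h_{\tau,s}=sa_s-\tau a_\tau$. This yields
$$\sum z^2\delta h_{\tau,s}\ge I[\delta h_{\tau,s}]-e(\tau),\qquad e(\tau)=2g(t')+\frac{\tau g(t)}{\tau-t}+\frac{\tau g(t')}{t'-\tau}.$$

If $\ell\ge1$, then $I[\delta h_{\tau,s}]\ge V(\tau,t')\ge2^{\ell-1}V(\tau,2\tau)$. If $\ell=0$, then $t'\le2\tau$ and
$$\delta\ge\delta_{\tau,t'}\ge\frac{t'-\tau}\tau\,\delta_{\tau,2\tau}\ge\frac\rho3\,\delta_{\tau,2\tau},$$
so $I[\delta h_{\tau,s}]\ge\rho V(\tau,2\tau)/3$. In both cases, (8) implies
$$2^{-\ell}\tau^{-2}\sum z^2\delta h_{\tau,s}\ge\rho A(\tau)/162-\tau^{-2}e(\tau). \tag{12}$$

The interval $\mathcal T$ has length at least $(t'-t)/4$ and left endpoint at most $5t/4$. Therefore $\int_{\mathcal T}a_\tau^2\,d\tau\ge\delta/5$. Moreover,
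$$\int_{\mathcal T}\frac{d\tau}{\tau^2}\le\frac1t,\qquad\int_{\mathcal T}\frac{d\tau}{\tau(\tau-t)}\le\frac{\log5}t,\qquad\int_{\mathcal T}\frac{d\tau}{\tau(t'-\tau)}\le\frac1t .$$
All terms in $b_t-b_{t'}$ are nonnegative, so integrating (12) gives
$$\sum z^2\delta\,(b_t-b_{t'})\ge\frac\rho{810}\big(T(t)-T(t')\big)-3\,\frac{g(t)+g(t')}t .$$
Together with (11), this proves (9).

*Step 2: passing to expectations.* Let $J_b=-\mathbb E\sum b_{\hat t}\,\nu$. We show that
$$0\le J\le1215\,J_b+C\,\mathbb E[1/\hat t]. \tag{13}$$

For $\beta\ge1$, let $t,t'$ be independent with density $e^{-\beta g(t)-(t-w_1)}/Z(\beta)$ on $[w_1,\infty)$. Denote their average, for fixed $z$, by $\langle\cdot\rangle_\beta$. For a bounded continuous function $\varphi$, we have $\langle\varphi\rangle_\beta\to\varphi(\hat t)$ almost surely as $\beta\to\infty$, and
$$-z_k\frac{\partial\langle\varphi\rangle_\beta}{\partial z_k}=\beta z_k^2\big\langle(\varphi(t)-\varphi(t'))\,\delta_{t,t'}(u_k)\big\rangle_\beta .$$
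Gaussian integration by parts [Stein, 1981] gives $\mathbb E[\langle\varphi\rangle_\beta\nu_k]=\mathbb E[z_k\,\partial\langle\varphi\rangle_\beta/\partial z_k]$. By dominated convergence,
$$-\mathbb E[\varphi(\hat t)\nu_k]=\lim_{\beta\to\infty}\beta\,\mathbb E\big\langle z_k^2(\varphi(t)-\varphi(t'))\,\delta_{t,t'}(u_k)\big\rangle_\beta .$$
The choice $\varphi(t)=a_t(u_k)$ shows that $J\ge0$. The choice $\varphi(t)=(a_t-1215\,b_t)(u_k)$, summed over $k$ and combined with (9), shows that
$$J-1215\,J_b\le C\liminf_{\beta\to\infty}\mathbb EY_\beta,\qquad Y_\beta=\beta\Big\langle\frac{g(t)}{\min(t,t')}\Big\rangle_\beta .$$

Since $L'\le T(w_1)$, integration over $[\hat t,\hat t+1/\beta]$ gives
$$\beta^{-1}e^{-W}\le Z(\beta)\le1,\qquad W=T(w_1)+\hat t+1 .$$
The variable $W$ is integrable by (3). As $\langle g\rangle_\beta=-(\log Z)'(\beta)$, for $\bar\beta>1$ we have
$$\int_1^{\bar\beta}\langle g\rangle_\beta\,d\beta\le\log\bar\beta+W. \tag{14}$$

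By uniqueness of $\hat t$, we have $g\ge g_0>0$ on the possibly empty interval $[w_1,\hat t/2]$. The region $\min(t,t')<\hat t/2$ therefore contributes $O(\beta^2e^{-\beta g_0/2})$ to $Y_\beta$. Hence, almost surely,
$$Y_\beta\le2\beta\langle g\rangle_\beta/\hat t+o(1).$$
Also, $Y_\beta\le\beta\langle g\rangle_\beta/w_1$ always.

Consider the averages $(\log\bar\beta)^{-1}\int_1^{\bar\beta}Y_\beta\,d\beta/\beta$ for $\bar\beta\ge e$. By (14), they are bounded by $(1+W)/w_1$, and their upper limit is at most $2/\hat t$. The reverse Fatou lemma now gives $\liminf\mathbb EY_\beta\le2\,\mathbb E[1/\hat t]$, which proves (13).

*Step 3: bounding the cost of tuning.* Let $M=(\mathbb E\,\hat t^{-3})^{1/3}$. We show that, for $0<\gamma\le1$ and $x\ge1$,
$$J\le C\Big(\gamma\,\mathbb ET(\hat t)+\frac{x\,\mathbb E[1/\hat t]+e^{-x}M}\gamma\Big). \tag{15}$$

Fix $\tau\ge w_1$ and $\ell$. Write $s=2s_\ell(\tau)$, $\delta=\delta_{\tau,s}$ and $h=h_{\tau,s}$, and set
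$$H=\sum\eta^2\delta,\qquad N^2=\sum(w\delta)^2 .$$
Let $S=S_{\tau,\ell}$ be the largest of $0$ and
$$-\frac{\sum\delta\sqrt w\,\eta\xi}{\sqrt H},\qquad-\frac{\sum h\eta\xi/\sqrt w}{\sqrt H},\qquad-\frac{\sum w\delta(\xi^2-1)}N,\qquad-\frac{\sum h(\xi^2-1)}N,$$
where $0/0=0$. Since $0\le h\le w\delta\le1$ in each coordinate, the first two variables are centered Gaussians of variance at most one. For the other two we use [Laurent and Massart, 2000, Lemma 1]: if $c\neq0$ has nonnegative entries and $q>0$, then
$$\mathbb P\Big(\sum c(\xi^2-1)\le-2\|c\|\sqrt q\Big)\le e^{-q}.$$
Thus $\mathbb P(S^2>q)\le4e^{-q/4}$. Writing $S^2\le8x+(S^2-8x)_+$ and applying Cauchy–Schwarz, we get, for every random variable $f\ge0$,
$$\mathbb E[S^2f]\le8x\,\mathbb Ef+12e^{-x}(\mathbb Ef^2)^{1/2}. \tag{16}$$

Now work on the event $\hat t\le\tau$, and put $U=2^\ell\tau T(\hat t)$. Since $\delta_{\tau,2s_\ell}\le3\delta_{\tau,s_\ell}$, (8) and (1) give $V(\tau,s)\le9U/2$. Integrating $\partial_u(u\delta)=\delta(sa_s+\tau a_\tau-1)$ and using (7), we find
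$$K:=I[\delta]-\sum u\delta=I[\delta(sa_s+\tau a_\tau)]=V(\tau,s)+2\tau I[\delta a_\tau]\le7U .$$
It follows that
$$N^2\le\sum(s-\tau)^2a_s^2=2I[(s-\tau)^2a_s^3]\le2K\le14U .$$

The inequality $L(\hat t)\le L(s)$ gives
$$\sum z^2\delta\le\sum z^2\delta_{\hat t,s}\le\sum\log\frac{a_{\hat t}}{a_s}=\int_{\hat t}^\tau T(t)\,dt+I[\delta]\le U+I[\delta].$$
Since $w_k\ge u_k$, we conclude that
$$H-2S\sqrt H-SN\le\sum(z^2-w)\delta\le U+K\le8U .$$
Hence $H\le C(U+S^2)$. As $\nu=\eta\xi/\sqrt w+\xi^2-1$,
$$-\sum h\nu\le S(\sqrt H+N)\le C(S\sqrt U+S^2).$$

Insert this bound in the definition of $J_b$, and let $f_\tau=\mathbf 1\{\hat t\le\tau\}\,\hat t^{-1/2}\tau^{-3/2}$. Young's inequality gives
$$\begin{aligned}J_b&\le C\sum_\ell2^{-\ell/2}\,\mathbb E\int_{\hat t}^\infty\Big(S_{\tau,\ell}\sqrt{\tau T(\hat t)}+S_{\tau,\ell}^2\Big)\frac{d\tau}{\tau^2}\\&\le C\sum_\ell2^{-\ell/2}\int_{w_1}^\infty\mathbb E\Big[\big(\gamma\,\hat t\,T(\hat t)+\gamma^{-1}S_{\tau,\ell}^2\big)f_\tau\Big]d\tau .\end{aligned}$$
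We have $\int f_\tau\,d\tau=2/\hat t$. Also $\mathbb Ef_\tau^2\le\tau^{-3}\min\{M,\tau^2M^3\}$, so $\int(\mathbb Ef_\tau^2)^{1/2}d\tau\le4M$. Now (16) and (13) prove (15).

*Step 4: a lower bound on $\mathbb ET(\hat t)$.* The function $t^2A(t)$ is nondecreasing and at most $m$. Hence the equation
$$(t_B-w_1)\,t_B^2A(t_B)=B$$
has a unique solution $t_B\geq w_1$, and $t_B\ge w_1+B/m$. Put $\alpha_k=t_Ba_{t_B}(u_k)\in(0,1]$ and $p_k=(t_B-w_1)\alpha_k^2$. Then $\sum p_k=B$, and
$$(w_k+p_k)\,a_{t_B}(u_k)=1-\frac{t_B-w_1}{t_B}\,\alpha_k(1-\alpha_k^2)\ge1-\alpha_k(1-\alpha_k^2).$$
The maximum of $\alpha(1-\alpha^2)$ on $[0,1]$ is $2/(3\sqrt3)$. In addition, $\alpha_k(1-\alpha_k^2)\le2(1-\alpha_k)\le2u_m/t_B\le2\omega$. By the definition of $\Gamma$,
$$T(t_B)\ge\max\{c_*,1-2\omega\}\,\Gamma(B). \tag{17}$$

For $t\ge t_B$, define
$$X(t)=\sum(z^2-w-\eta^2)\,\delta_{t_B,t},\qquad Q(t)=(t-t_B)^2A(t).$$
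The function $Q$ is increasing. For $\tau\ge t_B$ we have $\sum\eta^2a_\tau^2\le B/\tau^2\le(t_B-w_1)A(\tau)$. Therefore
$$\mathbb EL'(\tau)=(\tau-w_1)A(\tau)-\sum\eta^2a_\tau^2\ge(\tau-t_B)A(\tau).$$
Integration gives $L(t)-L(t_B)\ge Q(t)/2-X(t)$. Thus
$$X(\hat t)\ge Q(\hat t)/2\quad\text{whenever }\hat t>t_B. \tag{18}$$

By (1) and the definition of $t_B$,
$$\operatorname{Var}X(t)=\sum(4w\eta^2+2w^2)\,\delta_{t_B,t}^2\le\frac{4B(t-t_B)^2}{t_Bt^2}+2Q(t)\le6Q(t).$$
The coefficients $\delta_{t_B,t}$ are nonnegative and increase with $t$. So, for $t<t'$,
$$\operatorname{Var}\big(X(t')-X(t)\big)\le\operatorname{Var}X(t')-\operatorname{Var}X(t).$$
By Gaussian hypercontractivity, the $L^4$ norm of a quadratic polynomial in $\xi$ is at most three times its $L^2$ norm. Parametrize $X$ by its variance and chain over dyadic partitions. For $q>0$ this gives
$$\Big\|\sup_{Q(t)\le q}|X(t)|\Big\|_{L^4}\le\sum_{j\ge0}2^{j/4}\cdot3\,(6q\,2^{-j})^{1/2}\le C\sqrt q .$$

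By (18), $\mathbb P(\hat t>t_B,\ q<Q(\hat t)\le2q)\le C/q^2$. Summing over $q=1,2,4,\dots$ yields $\mathbb E[Q(\hat t)^{1/2};\,\hat t>t_B]\le C$. For $t>t_B$, Cauchy–Schwarz and (1) give
$$T(t_B)-T(t)\le\sqrt{A(t_B)Q(t)}\le T(t_B)\sqrt{Q(t)/r}.$$
Since $T$ is decreasing, we obtain
$$\mathbb ET(\hat t)\ge(1-C/\sqrt r)\,T(t_B). \tag{19}$$

*Step 5: conclusion.* Take $C_0$ large. The hypothesis $\varepsilon\le1/2$, with (17) and (19), then gives $\mathbb ET(\hat t)\ge\Gamma(B)/2$.

We bound $M$ in two ways. First, by (4),
$$M\le1/w_1\le(1+B/w_1)\,\Gamma(B)/r,$$
where $B/w_1=\|G\|^2B/\sigma^2$. Second, $B\le2\|z\|^2+2w_m\|\xi\|^2$ and (3) give
$$\frac{w_m+B/m}{\hat t}\le\kappa+2\kappa^2+2\kappa\,\frac{\|\xi\|^2}m .$$
Taking $L^3$ norms, and using (4) and $m\ge r$, we get $M\le C\kappa^2\Gamma(B)/r$. The two bounds imply $M\le Ce^{2\Lambda}\,\mathbb ET(\hat t)/r$.

By (1), $\mathbb E[1/\hat t]\le\mathbb ET(\hat t)/r$. With $x=2\Lambda$ and $\gamma=\sqrt{\Lambda/r}$, inequality (15) becomes
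$$J\le C\sqrt{\Lambda/r}\ \mathbb ET(\hat t).$$
Combining this with (5), (19) and (17) proves (6). ∎

## 4. COMPARISON WITH THE MINIMUM MSE HYPERPARAMETER

Let $\Delta^\circ$ be the largest gain of $\hat\theta(\lambda)$ over deterministic $\lambda\ge0$. This is the gain of the oracle considered by Aravkin et al. [2012], which knows all of $\bar\theta$.

**Corollary 5.** If $\varepsilon\le1/2$ and $\kappa\omega\le1/4$, then $\Delta\ge(1-19\omega-\varepsilon)\,\Delta^\circ$.

**Proof.** Let $t_0=w_1+B/m$, so that $u_m=\omega t_0$. The gain at a fixed $t$ is
$$D(t)=\sum\big(2a_t-(\eta^2+w)a_t^2\big)\le\frac{2m}t-\frac{mt_0}{(t+u_m)^2}.$$
It is positive for large $t$, so $\Delta^\circ>0$. If $D(t)>0$, then
$$t_0<2(t+u_m)^2/t\le2\kappa(t+u_m)\le2\kappa t+t_0/2 .$$
Hence $t>t_0/(4\kappa)\ge u_m$. The first inequality then gives $t_0<8t$, so $u_m\le8\omega t$. Consequently,
$$D(t)\le\frac{2m}t-\frac{mt_0}{(1+8\omega)^2t^2}\le(1+8\omega)^2\frac m{t_0}\le(1+8\omega)^2(1+\omega)\,\Gamma(B),$$
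where the last step uses (4). Thus $\Gamma(B)\ge(1-17\omega)\Delta^\circ$, and (6) applies. ∎

For example, suppose that the eigenvalues of $G^\top G/n$ stay in a compact subset of $(0,\infty)$. If $m\to\infty$ and $n\|\bar\theta\|^2/(m\sigma^2)\to\infty$, then $\liminf\Delta/\Delta^\circ\ge1$, uniformly in the direction of $\bar\theta$. This statement includes the cost of estimating $\lambda$ and $\theta$ from the same data.

**Remark 6.** The deterministic bounds above also recover [Aravkin et al., 2012, Theorem 6], for every fixed $m$. In that setting $B>0$ and, almost surely, $\kappa$ stays bounded, $w_m\to0$ and $\|z\|^2\to B$. By (3), $\hat t$ stays away from zero, and (2) then gives $\hat\lambda\to B/m$. Since $D'(t)=2\sum(\eta^2-\lambda)a_t^3$, the oracle value of $\lambda$ is a weighted mean of the $\eta_k^2$. The ratios of the weights are eventually at most $(1+8\omega)^3$, so this value also tends to $B/m$.

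## 5. EXAMPLES

The first example shows that the constant in Theorem 4 cannot be increased.

**Proposition 7.** For every $c>c_*$ there is a sequence of problems with $\kappa$ fixed, $r\to\infty$ and $\limsup\Delta/\Gamma(B)<c$.

**Proof.** Let $\bar w=\sqrt3-1$, $0<\alpha<\bar w$ and $b=(1+\alpha)^2/3$. Take $w_1=\alpha$, $w_2=\dots=w_m=\bar w$ and $\eta=(\sqrt{bm},0,\dots,0)$, and let $m\to\infty$. In probability, uniformly in $\lambda\ge0$,
$$\frac{L'(\lambda+\alpha)}m\to\frac\lambda{(\lambda+\bar w)^2}-\frac b{(\lambda+\alpha)^2}.$$
The limit is negative for $\lambda<1$ and positive for $\lambda>1$. By (3), $\hat\lambda$ is bounded in probability, so $\hat\lambda\to1$ in probability.

The bracket in (5) lies in $[0,2m/\alpha]$ and equals $T(\hat t)$ when $\hat\lambda>0$. Since $J\ge0$ by (13), it follows that $\limsup\Delta/m\le1/\sqrt3$. By (4), $\limsup\Delta/\Gamma(B)\le(\bar w+b)/\sqrt3$, which tends to $c_*$ as $\alpha\to0$. ∎

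Our proof gives a large value of $C_0$. For nearly orthogonal regressors there are no jumps, and an explicit threshold is available.

**Proposition 8.** If $\kappa<2$, then
$$\Delta\ge\Big(1-\frac4{\kappa(2-\kappa)\,r}\Big)\,\mathbb ET(\hat t).$$

**Proof.** At any zero $t\ge w_1$ of $L'$, (1) gives
$$L''=2\sum z^2a_t^3-A\ge\sum z^2a_t^2\,(2a_t-1/t)>0 .$$
So there is at most one such zero, and $\hat t$ is locally Lipschitz in $z$. Where $\hat t>w_1$, we have $\partial\hat t/\partial z_k=2z_ka_{\hat t}(u_k)^2/L''(\hat t)$. Integration by parts gives
$$J=\mathbb E\Big[\frac{2\sum z^2a_{\hat t}^4}{L''(\hat t)};\ \hat t>w_1\Big].$$
On $[1/\kappa,1]$ we have $\alpha^2/(2\alpha-1)\le1/(\kappa(2-\kappa))$. Taking $\alpha=\hat ta_{\hat t}(u_k)$ bounds the integrand by $2/(\kappa(2-\kappa)\hat t)$. Now use (1) and (5). ∎

For $\kappa=1$ this is the familiar condition $m\ge4$. The next example shows that $r\ge4$ is not sufficient in general, however large $m$ is. The failure comes from rare jumps between distant maxima of the likelihood.

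**Proposition 9.** For every $m\ge15$ there are a design with $r>14$ and a parameter $\bar\theta$ such that $\Delta<0$.

**Proof.** Let $p=14$ and $j=m-p$. Take $w_k=\alpha$ for $k\le p$ and $w_k=1+\alpha$ otherwise. Split $z=(z',z'')$ and $\eta=(\eta',\eta'')$ accordingly. With $q=\|z'\|^2$, $Z=\|z''\|^2$ and $\mu=\|\eta''\|$,
$$L(t)=\frac qt+p\log t+\frac Z{1+t}+j\log(1+t).$$
Suppose that $\Delta\ge0$ for all $\alpha>0$ and all $\eta$. The second block contributes at most $j$ to the gain. Differentiating the Gaussian density in $\eta'$, we therefore get
$$0\le2\operatorname{div}_{\eta'}\mathbb E[z'/\hat t]-\mathbb E[q/\hat t^2]+j. \tag{20}$$

Let $t_*(q,Z)$ minimize $L$ over $t>0$. For fixed $q>0$ it is unique for all but countably many $Z$, by concavity of $\min L$ in $Z$. The first-order conditions give
$$\hat t\ge q/m,\qquad t_*\ge q/m,\qquad q/t_*^2\ge p/t_*-Z. \tag{21}$$
Define the continuous function $\phi(q)=\mathbb E[1/t_*(q,Z)]$, where now $z''\sim N(\eta'',I_j)$.

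As $\alpha\to0$, $\mathbb E\|z'\|^{-4}$ stays bounded, locally uniformly in $\eta'\ne0$. With (21), this gives the uniform integrability needed to pass to the limit in (20), in the sense of distributions on $\{\eta'\ne0\}$. Using (21) again and $\mathbb EZ=\mu^2+j$, we obtain
$$0\le p\,\phi+4q\,\phi'+\mu^2+2j .$$
Hence $q^{p/4}\psi(q)$ is nondecreasing, where $\psi=\phi+(\mu^2+2j)/p$.

Now put $q=e^{-x\mu^2}$ with $0<x<1/p$, fix a small $\gamma>0$, and let $\mu\to\infty$.

- If $Z\le(px-\gamma)\mu^2$, then $p\log t_*\le L(t_*)\le L(q)\le1+j-\gamma\mu^2$. So $Zt_*\to0$ uniformly, and (21) gives $t_*\le q$ for large $\mu$.
- If $Z\ge(px+\gamma)\mu^2$, choose $t_1=\gamma/(2px)$. On $[q/m,t_1]$ we have $L\ge cZ-p\log m$, with $c>0$ independent of $\mu$. Since $L(Z)\le2+m\log(1+Z)$, we get $t_*>t_1$ for large $\mu$.

Therefore
$$q^{-1}\,\mathbb P\big(Z\le(px-\gamma)\mu^2\big)\le\phi(q)\le t_1^{-1}+mq^{-1}\,\mathbb P\big(Z\le(px+\gamma)\mu^2\big).$$
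For $0<s<1$, the Gaussian density gives $\mu^{-2}\log\mathbb P(Z\le s\mu^2)\to-(1-\sqrt s)^2/2$. Since $\gamma$ is arbitrary,
$$\mu^{-2}\log\psi(e^{-x\mu^2})\to\max\{0,\Phi(x)\},\qquad\Phi(x)=x-\tfrac12(1-\sqrt{px})^2 .$$
So $\max\{0,\Phi(x)\}-px/4$ must be nonincreasing. But $\Phi$ vanishes at $x_0=(\sqrt2+\sqrt p)^{-2}$, and $\Phi'(x_0)=1+\sqrt7>7/2=p/4$. This is a contradiction. ∎

## 6. CONCLUSIONS

For designs with $r$ large compared with $\Lambda$, the asymptotic link between marginal likelihood and weighted MSE extends to a finite-sample risk bound. Up to a term of order $\sqrt{\Lambda/r}$, ML tuning achieves at least the fraction $1-2/(3\sqrt3)$ of Pinsker's gain, and this fraction is sharp. If $\kappa\omega$ is also small, it achieves nearly all the gain of the minimum MSE oracle.

The results concern the weighted loss, one scale hyperparameter and Gaussian noise of known variance. We have not optimized $C_0$, and we do not know whether $\Lambda$ can be replaced by a constant. By Proposition 9, a threshold on the stable rank alone would have to exceed 14.
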